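# Moving Local Norms to the Comparator: Convexity, Universality, and Sums of Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of mirror descent is controlled by local norms at the learner's predictions. Steinhardt & Liang (2014) showed that, for the entropy and the matrix entropy, a second-order correction moves these norms to the comparator. They asked for a characterization of the regularizers for which this is possible. We determine the optimal constant in such a bound over all deterministic algorithms, for every $C^3$ regularizer with positive definite Hessian, with compact comparator sets and a sufficiently small fixed step size.

If the bound must hold on every interval, measured from the learner's current prediction, the constant is exactly the factor by which the squared local norm fails to be convex. If it need only hold from the first round, it is the best constant in a martingale inequality. In the second case, every bound attained by any algorithm is also attained by corrected mirror descent on a lifted space, with a fixed regularizer that need not be efficiently computable.

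Bounded derivatives do not make either constant finite. For the log-determinant regularizer on $n\times n$ matrices, the second constant lies between $\Omega(n^{0.23})$ and $(n+2)/2$. Any polynomial improvement of the upper bound would give a superlinear lower bound in Hurwitz's sum-of-squares problem, and hence an exponential lower bound for noncommutative circuits computing the permanent.

## 1. Introduction

Local norms are a standard way to sharpen the analysis of online mirror descent (Abernethy et al., 2008). Suppose that a learner receives hints $m_t$, predicts $w_t$, and observes linear losses $z_t$. To leading order in the step size $\eta$, optimistic mirror descent with regularizer $\psi$ satisfies

$$\mathrm{Regret}(u)\le \frac{D(u,v_1)}{\eta}+\frac{\eta}{2}\sum_{t=1}^T\|z_t-m_t\|_{w_t}^2. \tag{1}$$

Here $D$ is the Bregman divergence of $\psi$, $v_1$ is the starting point, and $\|z\|_w^2=z^\top\nabla^2\psi(w)^{-1}z$.

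The right side of (1) depends on the learner's trajectory, so it does not tell us which comparators are easy to compete with. We would prefer

$$\mathrm{Regret}(u)\le \frac{D(u,v_1)}{\eta}+\frac{\kappa\eta}{2}\sum_{t=1}^T\|z_t-m_t\|_{u}^2 \tag{2}$$

for a modest constant $\kappa$. In learning from experts, (2) charges only for the prediction errors of the best expert. Cesa-Bianchi et al. (2007) obtained such a bound without hints. Steinhardt & Liang (2014) obtained it with hints, and for matrices, by adding a second-order correction to mirror descent. They also showed that the uncorrected algorithm can have regret $\Omega(\sqrt T)$ on sequences where (2) is constant.

Steinhardt and Liang closed by suggesting that (1) can always be converted into (2) when the conjugate $\psi^*$ is regular enough, for instance when its third derivative is bounded. They asked for the precise conditions and for examples other than entropies. Their paper also raises a broader issue. Mirror descent is universal for worst-case regret (Srebro et al., 2011), but it needs a correction to attain (2). Is the corrected method universal for bounds of this kind?

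We answer both questions for fixed step sizes. The third derivative controls how large the step size may be, but the existence of the bound depends on *convexity of the map $w\mapsto\|z\|_w^2$*. If we ask for (2) on every interval, which is how mirror descent satisfies (1), then convexity up to the factor $\kappa$ is necessary for every deterministic algorithm. For small steps it is also sufficient, up to an arbitrarily small increase in $\kappa$. If we ask for (2) only from the first round, the condition is an averaged form of convexity. In both cases a corrected mirror descent is optimal.

The most delicate example is the log-determinant regularizer. Its constant is finite but grows polynomially with the dimension. The hard loss sequences come from identities that write $\|x\|_2^2\|y\|_2^2$ as a short sum of squares of bilinear forms.

Our contributions are:

- The exact small-step constant for bounds on all intervals, and an algorithm with explicit step sizes for convex local norms (Section 3).
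- A universality theorem for corrected mirror descent with no loss in constants, and the exact small-step constant for bounds from a fixed start (Section 4).
- Polynomial upper and lower bounds for the log-determinant regularizer. They do not match, and we show that improving the upper bound polynomially would prove circuit lower bounds (Section 5).

**Related work.** Second-order corrections appear in Hazan & Kale (2008), and optimistic updates in Chiang et al. (2012) and Rakhlin & Sridharan (2013). The closest positive results after Steinhardt & Liang (2014) concern particular regularizers. Wei & Luo (2018) correct the log barrier on the simplex, using a correction proportional to the gradient of the squared local norm. Chen et al. (2021) correct a weighted entropy and tune the step size, at the cost of a logarithm of $T$. They also obtain bounds in terms of $\sum_t\langle u,z_t-m_t\rangle^2$ with a factor depending on the rank of the data. Recent second-order bounds such as that of Freund et al. (2026) are likewise specific to experts. We know of no earlier characterization for general regularizers.

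Foster et al. (2015) study achievable adaptive bounds through offset complexities of the losses. Foster et al. (2018) turn martingale inequalities into potential functions on sufficient statistics. Section 4 builds on that viewpoint. It shows that the resulting algorithm can be taken to be mirror descent, and gives a dual criterion in which no losses appear. Constructing a regularizer as an infimum over martingales goes back to Pisier (1975). Our convexity condition is the reverse of the concavity of $1/\phi''$ used by Latała & Oleszkiewicz (2000) to tensorize entropies.

## 2. The Price of Moving a Local Norm

**Setup.** Let $\Omega\subseteq\mathbb R^d$ be open and convex, and let $\psi\in C^3(\Omega)$ have positive definite Hessian. Write

$$D(u,w)=\psi(u)-\psi(w)-\langle\nabla\psi(w),u-w\rangle,\qquad H(w)=\nabla^2\psi(w)^{-1},\qquad |x|_w^2=x^\top\nabla^2\psi(w)x.$$

A *local norm* is $\|z\|_u^2=z^\top G(u)z$, where $G$ is locally Lipschitz and positive definite. The default is $G=H$. Allowing other $G$ covers common upper bounds on $H$, such as $\operatorname{tr}(UZ^2)$ for the matrix entropy.

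In round $t$ the learner sees $m_t$, plays $w_t\in\Omega$, and sees $z_t$. Its regret is $\mathrm{Regret}(u)=\sum_{t=1}^T\langle w_t-u,z_t\rangle$. We write $\Delta_t=z_t-m_t$. Algorithms are deterministic. For expected regret from a fixed start this loses nothing, since a randomized prediction can be replaced by its mean.

Let $v_1$ be a prescribed starting point. For $r>1$, let $v_r$ be the point the learner would play in round $r$ if the hint were zero. We study the guarantee

$$\sum_{t=r}^T\langle w_t-u,z_t\rangle\le\frac{D(u,v_r)}{\eta}+\frac{\kappa\eta}{2}\sum_{t=r}^T\|\Delta_t\|_u^2\qquad\text{for all }u\in K. \tag{3}$$

**Definition 2.1.** The *fixed-start price* $\kappa_{\rm start}$ is the infimum of the $\kappa>0$ with the following property. For every compact convex $K\subset\Omega$ and $v_1\in K$, there are $\eta>0$ and an algorithm satisfying (3) for $r=1$, all $T$, and all losses and hints in the Euclidean unit ball. The *interval price* $\kappa_{\rm int}$ is defined in the same way, with (3) required for all $r\le T$. The infimum of the empty set is $\infty$.

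Taking $u=v_1$, $T=1$ and a tiny loss shows that the first prediction under a zero hint must be $v_1$.

By scaling the inputs, an algorithm for one value of $\eta$ gives an algorithm for every smaller value. The prices therefore describe sufficiently small step sizes. There is no need for a second constant: a bound $aD/\eta+(b\eta/2)\sum_t\|\Delta_t\|_u^2$ becomes (3) with $\kappa=ab$ after renaming $\eta$.

| Regularizer | $\kappa_{\rm int}$ | $\kappa_{\rm start}$ |
|---|---|---|
| $\sum_i\phi(w_i)$, with $1/\phi''$ convex | $1$ | $1$ |
| $\sum_i\phi(w_i)$, with $1/\phi''$ not convex | $>1$ | $>1$ |
| $w\log w+(1-w)\log(1-w)$ | $\infty$ | $\infty$ |
| $\psi^*$ a Laplace transform | can be $\infty$ | $1$ |
| $-\log\det W$, $n\ge2$ | $\infty$ | between $\Omega(n^{0.23})$ and $(n+2)/2$ |

*Table 1. Prices established in this paper for the default local norm $G=H$.*

## 3. Convex Local Norms

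Define

$$\kappa_{\rm cvx}=\sup\frac{z^\top H(\mathbb Eu)z}{\mathbb E\|z\|_u^2},$$

where the supremum is over $z\ne0$ and finitely supported random variables $u$ in $\Omega$. When $G=H$, this is the largest factor by which Jensen's inequality fails for the squared local norm.

**Theorem 3.1.** *For every $\psi$ and $G$ as in Section 2, $\kappa_{\rm int}=\kappa_{\rm cvx}$.*

We first give the algorithm and a bound with explicit step sizes. We then prove that no algorithm does better.

**Corrections from convex penalties.** Let $K\subseteq\Omega$ be convex. Call $\gamma:K\to[0,\infty)$ an *$L$-penalty* for the vector $\Delta$ if:

1. $\gamma^2$ is convex;
2. $\Delta^\top H(w)\Delta\le\gamma(w)^2$ on $K$;
3. on every segment $w_s=(1-s)w+sv$ in $K$, the function $\gamma(w_s)$ is absolutely continuous and $|\frac{d}{ds}\gamma(w_s)|\le L|v-w|_{w_s}$ almost everywhere.

The third derivative enters through the last condition. For $\gamma^2=\Delta^\top H\Delta$, the chain rule shows that it holds if, at $\theta=\nabla\psi(w)$ and for all $y$,

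$$|\nabla^3\psi^*(\theta)[\Delta,\Delta,y]|\le2L\sqrt{\Delta^\top H(w)\Delta}\sqrt{y^\top H(w)y}.$$

Algorithm 1 inserts the penalty into the update as in composite mirror descent (Duchi et al., 2010). We assume that its minima are attained, which is automatic for compact $K$.

> **Algorithm 1** Optimistic Mirror Descent with Convex Corrections
>
> Given: $v_1\in K$, $0<\eta<1/(6L)$, and $\alpha=1/(1-6\eta L)$.
>
> For $t=1,2,\dots$:
> 1. Play $w_t=\arg\min_{w\in K}\ \eta\langle m_t,w\rangle+D(w,v_t)$.
> 2. Observe $z_t$ and choose an $L$-penalty $\gamma_t$ for $\Delta_t$.
> 3. Set $v_{t+1}=\arg\min_{w\in K}\ \eta\langle z_t,w\rangle+\frac{\alpha\eta^2}{2}\gamma_t(w)^2+D(w,v_t)$.

**Theorem 3.2.** *For all $r\le T$ and $u\in K$, Algorithm 1 satisfies*

$$\sum_{t=r}^T\langle w_t-u,z_t\rangle\le\frac{D(u,v_r)}{\eta}+\frac{\eta}{2(1-6\eta L)}\sum_{t=r}^T\gamma_t(u)^2.$$

The proof rests on a Bernstein-type inequality in which the penalty is evaluated at the first argument of the divergence.

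**Lemma 3.3.** *If $\gamma$ is an $L$-penalty for $\Delta$, then for all $v,w\in K$,*

$$|\langle\Delta,v-w\rangle|\le\gamma(v)\sqrt{2D(v,w)}+6L\,D(v,w).$$

*Proof.* Put $g_s=\gamma(w_s)$ and $\ell_s=|v-w|_{w_s}$. By Taylor's formula, $D:=D(v,w)=\int_0^1(1-s)\ell_s^2\,ds$. Conditions 1 and 2 give

$$|\langle\Delta,v-w\rangle|\le g_s\ell_s\le\max(g_0,g_1)\,\ell_s.$$

Squaring and integrating against $1-s$ yields $|\langle\Delta,v-w\rangle|\le\max(g_0,g_1)\sqrt{2D}$. This proves the claim if $g_0\le g_1$.

Suppose $g_0>g_1$. By condition 3 and Cauchy–Schwarz,

$$0\le g_0-g_{1/2}\le L\int_0^{1/2}\ell_s\,ds\le L\sqrt{D\log2}\le L\sqrt D.$$

Convexity extends this estimate to the other half of the segment:

$$g_0(g_0-g_1)\le g_0^2-g_1^2\le2(g_0^2-g_{1/2}^2)\le4g_0L\sqrt D.$$

Thus $g_0\le g_1+4L\sqrt D$, and the claim follows from $4\sqrt2\le6$. □

*Proof of Theorem 3.2.* If $p$ minimizes $f+D(\cdot,v)$ over $K$ and $f$ is convex, then $f(u)+D(u,v)\ge f(p)+D(p,v)+D(u,p)$ for all $u\in K$. Applying this to the two updates gives

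$$\eta\langle z_t,v_{t+1}-u\rangle\le D(u,v_t)-D(u,v_{t+1})-D(v_{t+1},v_t)+\tfrac{\alpha\eta^2}{2}\big(\gamma_t(u)^2-\gamma_t(v_{t+1})^2\big),$$

$$\eta\langle m_t,w_t-v_{t+1}\rangle\le D(v_{t+1},v_t)-D(v_{t+1},w_t).$$

Lemma 3.3 and the inequality $\eta\gamma\sqrt{2D}\le D/\alpha+\alpha\eta^2\gamma^2/2$ give

$$\eta\langle\Delta_t,w_t-v_{t+1}\rangle\le D(v_{t+1},w_t)+\tfrac{\alpha\eta^2}{2}\gamma_t(v_{t+1})^2.$$

Add the three inequalities and sum over $t$. □

**Examples.** The following cases are verified in Appendix A. In each, the allowed step size has no explicit dependence on the dimension.

**Corollary 3.4.** *Theorem 3.2 applies with the following choices.*

*(a) Let $\psi=\sum_i\phi(w_i)$, where $h=1/\phi''$ is convex and $|h'|\le2$ on the coordinates of $K$. If $\|\Delta_t\|_\infty\le L$, take $\gamma_t(u)^2=\sum_ih(u_i)\Delta_{t,i}^2$.*

*(b) Let $\psi=\operatorname{tr}(W\log W-W)$. If $\|\Delta_t\|_{\rm op}\le L$, take $\gamma_t(U)^2=\operatorname{tr}(U\Delta_t^2)$.*

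*(c) Let $\psi=-\log\det W$ and $K\subseteq\{0\prec W\preceq I\}$. If $\|\Delta_t\|_{\rm op}\le L$, take $\gamma_t(U)^2=\operatorname{tr}(U|\Delta_t|U|\Delta_t|)$, where $|\Delta|=(\Delta^2)^{1/2}$.*

*(d) Let $\psi$ be a self-concordant barrier for $\Omega$. Take $\gamma_t$ to be any affine function that is at most $L$ on $K$ and satisfies $|\langle\Delta_t,x\rangle+b_t|\le\gamma_t(x)$ on $\Omega$ for some scalar $b_t$.*

Part (a) includes $h(w)=w^a$ on the simplex for $1\le a\le2$, which covers the entropy, the Tsallis entropies, and the log barrier. The entropy case and part (b) give the bounds of Steinhardt & Liang (2014), with different numerical constants.

In part (c), the penalty equals the exact local norm whenever $\Delta_t$ is positive or negative semidefinite. In part (d), if there are no hints and each affine loss has constant sign on $\Omega$, the total penalty is the sum of the comparator's squared losses.

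**Convexity is necessary.** An algorithm with an interval guarantee must follow any slow drift in the losses. The adversary starts such a drift and then cancels it in a single round. This costs the learner its own local norm and leaves the cumulative loss of every comparator unchanged.

*Proof of Theorem 3.1.* For the upper bound, suppose $\kappa_{\rm cvx}<\infty$ and define

$$\gamma_\Delta(w)^2=\kappa_{\rm cvx}\inf\{\mathbb E\|\Delta\|_u^2:\mathbb Eu=w\},$$

with $u$ finitely supported in $\Omega$. This function is convex and lies between $\Delta^\top H(w)\Delta$ and $\kappa_{\rm cvx}\|\Delta\|_w^2$.

Fix a compact convex $K$. On a neighborhood of $K$ the function is $O(\|\Delta\|_2^2)$, so by convexity it is $O(\|\Delta\|_2^2)$-Lipschitz on $K$. It is also bounded below on $K$ by a positive multiple of $\|\Delta\|_2^2$. Hence $\gamma_\Delta$ is $O(\|\Delta\|_2)$-Lipschitz, and it is an $L$-penalty for one finite $L$ and all $\|\Delta\|_2\le2$. Letting $\eta\to0$ in Theorem 3.2 gives $\kappa_{\rm int}\le\kappa_{\rm cvx}$.

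For the lower bound, suppose some $\kappa<\kappa_{\rm cvx}$ is achievable on intervals. Choose a finitely supported $u$ with mean $w$, a unit vector $z$, and numbers $\rho,\rho'$ such that

$$\kappa q<\rho<\rho'<z^\top H(w)z,\qquad\text{where }q=\mathbb E\|z\|_u^2.$$

Choose $b>0$ so that the closed ball $B(w,2b)$ lies in $\Omega$ and $z^\top H(v)z\ge\rho'$ on it. Let $K$ be the convex hull of this ball and the support of $u$, and let $G\preceq\Lambda I$ on $K$. Take the corresponding algorithm, use zero hints, and write $y_t=\eta z_t$. Averaging (3) over $u$ shows that

$$X_T:=\sum_{t=1}^T\Big(\langle w_t-w,y_t\rangle-\frac\kappa2\,\mathbb E\|y_t\|_u^2\Big)\le\mathbb ED(u,v_1). \tag{4}$$

We show that every history can be extended so that $X_T$ increases by a fixed positive amount, which contradicts (4). Fix a large integer $N$ and then a small $\tau>0$, with $N\tau\le\eta$. Let $v$ be the learner's next prediction.

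*Case 1: $\|v-w\|_2>b$.* Play $y=\tau(v-w)/\|v-w\|_2$. Then $X_T$ increases by at least $\tau b-\kappa\Lambda\tau^2/2\ge\tau b/2$.

*Case 2: $\|v-w\|_2\le b$.* Let $p_0=v,p_1,\dots,p_{N-1}$ be the predictions the learner would make if the next $N$ scaled losses all equaled $-\tau z$. Put

$$g_j=\tau\sum_{i<j}\langle p_i-v,z\rangle,\qquad 1\le j\le N.$$

Apply (3) to these $N$ rounds, with comparator $u'=v+N\tau H(v)z\in K$. Since $D(u',v)=\frac12N^2\tau^2z^\top H(v)z+O(N^3\tau^3)$ uniformly in $v$, we get

$$g_N\ge\tfrac12N^2\tau^2\big(\rho'-\kappa\Lambda/N-O(N\tau)\big)\ge\tfrac12N^2\tau^2\rho.$$

Because $g_1=0$, some $1\le j<N$ satisfies

$$\frac{g_{j+1}}{j+1}-\frac{g_j}{j}\ge\frac{\tau^2\rho}{2}.$$

Now play $-\tau z$ for $j$ rounds, followed by $j\tau z$ for one round. The learner predicts $p_0,\dots,p_j$. These losses sum to zero, so its loss relative to $w$ equals its loss relative to $v$, namely

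$$-g_j+j(g_{j+1}-g_j)=j(j+1)\Big(\frac{g_{j+1}}{j+1}-\frac{g_j}{j}\Big)\ge\tfrac12j(j+1)\tau^2\rho.$$

The penalty in (4) over these rounds is $\frac\kappa2(j+j^2)\tau^2q$. Hence $X_T$ increases by at least $\tau^2(\rho-\kappa q)$. □

## 4. Universality of Corrected Mirror Descent

From a fixed start, the learner can do better by remembering which directions have been noisy. To give mirror descent this memory, we represent each comparator together with its local norm.

The next two theorems hold in greater generality than Section 2. Let $K\subset\mathbb R^d$ be any compact set, let $R:K\to[0,\infty)$ be any function, and let $G$ be continuous with $\lambda I\preceq G\preceq\Lambda I$, where $\lambda>0$. Consider the bound

$$\mathrm{Regret}(u)\le\frac{R(u)}\eta+\frac\eta2\sum_{t=1}^T\|\Delta_t\|_u^2\qquad\text{for all }T\text{ and }u\in K. \tag{5}$$

The *lifted domain* is the compact convex set

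$$\mathcal X=\operatorname{conv}\{(u,G(u)):u\in K\}.$$

We write its points as $x=(v,S)$. The penalty $\Delta^\top S\Delta$ is linear on $\mathcal X$. Algorithm 2 is therefore the corrected mirror descent of Steinhardt & Liang (2014) on $\mathcal X$, with correction $(0,\frac\alpha2\Delta_t\Delta_t^\top)$.

> **Algorithm 2** Corrected Mirror Descent on the Lifted Domain
>
> Given: a lower semicontinuous convex $\Psi:\mathcal X\to[0,\infty)$, and $\eta,\alpha>0$. Set $F_1=\Psi$.
>
> For $t=1,2,\dots$:
> 1. Choose $(w_t,S_t)\in\arg\min_{(v,S)\in\mathcal X}F_t(v,S)+\eta\langle v,m_t\rangle$ and play $w_t$.
> 2. Set $F_{t+1}(v,S)=F_t(v,S)+\eta\langle v,z_t\rangle+\frac{\alpha\eta^2}{2}\Delta_t^\top S\Delta_t$.

Call $\Psi$ *$\alpha$-stable for $y$* if, whenever $F-\Psi$ is affine and $x=(v,S)$ minimizes $F$ on $\mathcal X$,

$$F(x')+\langle v'-v,y\rangle+\tfrac\alpha2y^\top S'y\ge F(x)\qquad\text{for all }x'=(v',S')\in\mathcal X. \tag{6}$$

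**Lemma 4.1.** *If $\Psi$ is $\alpha$-stable for each $\eta\Delta_t$, then Algorithm 2 satisfies*

$$\mathrm{Regret}(u)\le\frac{\Psi(u,G(u))}{\eta}+\frac{\alpha\eta}2\sum_{t=1}^T\|\Delta_t\|_u^2.$$

*Proof.* Apply (6) to $F=F_t+\eta\langle\cdot,m_t\rangle$ and $y=\eta\Delta_t$. For every $x'$,

$$F_{t+1}(x')\ge F_t(w_t,S_t)+\eta\langle w_t,z_t\rangle\ge\min F_t+\eta\langle w_t,z_t\rangle.$$

Since $\min F_1\ge0$, we obtain $\eta\sum_t\langle w_t,z_t\rangle\le F_{T+1}(u,G(u))$, which is the claim. □

**Theorem 4.2** (Universality)**.** *Let $\mathcal Z\subseteq\mathbb R^d$ contain a neighborhood of zero. Suppose some algorithm, predicting anywhere in $\mathbb R^d$, satisfies (5) with zero hints for all losses in $\mathcal Z$. Then there is a regularizer $\Psi$ for which Algorithm 2, with $\alpha=1$, satisfies (5) with the same $R$ and $\eta$ whenever all $\Delta_t\in\mathcal Z$.*

*Proof.* For each finite loss sequence $\mathbf z$ in $\mathcal Z$, let $w_t$ be the given algorithm's predictions, and define the affine function

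$$A_{\mathbf z}(v,S)=\eta\sum_t\langle w_t-v,z_t\rangle-\frac{\eta^2}2\sum_tz_t^\top Sz_t.$$

Set

$$\Psi=\sup_{\mathbf z}A_{\mathbf z}. \tag{7}$$

This function is convex and lower semicontinuous. It is nonnegative because the empty sequence is included. By (5), $\Psi(u,G(u))\le R(u)$, so $\Psi$ is finite on $\mathcal X$. It remains to prove (6) for $y\in\eta\mathcal Z$.

Let $x=(v,S)$ minimize $F=\Psi+\ell$, with $\ell$ affine, and fix $\delta>0$. By the minimax theorem on the compact set $\mathcal X$, some finite convex combination $\bar A$ of the functions $A_{\mathbf z}$ satisfies $\bar A+\ell\ge F(x)-\delta$ throughout $\mathcal X$. Let $\bar w$ be the same convex combination of the algorithm's next predictions after those sequences. Appending the loss $y/\eta$ to each sequence gives

$$F(x')\ge F(x)-\delta+\langle\bar w-v',y\rangle-\tfrac12y^\top S'y. \tag{8}$$

For small $\delta$, we may take $x'=x$ and let $y$ have length $\sqrt\delta$ in the direction of $\bar w-v$. This gives $\|\bar w-v\|_2\le(1+\Lambda/2)\sqrt\delta$. Letting $\delta\to0$ in (8), for arbitrary fixed $x'$ and $y$, proves (6). □

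**Which bounds are achievable?** For $x=(v,S)$ and $x'=(v',S')$, define

$$e(x,x')=\int_0^1(1-s)\,(v'-v)^\top\big[(1-s)S+sS'\big]^{-1}(v'-v)\,ds.$$

A *revelation* consists of a random comparator $u$ on a finite probability space and a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_N$, where $\mathcal F_0$ is trivial and $u$ is $\mathcal F_N$-measurable. Its *energy* is

$$\mathcal E=\sum_{t=1}^N\mathbb E\,e(x_{t-1},x_t),\qquad x_t=\mathbb E[(u,G(u))\mid\mathcal F_t].$$

If we replace the bracket in $e$ by $H((1-s)v+sv')$, then $e$ becomes $D(v',v)$ and $\mathcal E$ becomes $\mathbb E\psi(u)-\psi(\mathbb Eu)$. Comparing the energy with this Jensen gap is thus an averaged version of the comparison defining $\kappa_{\rm cvx}$.

**Theorem 4.3.** *(a) Under the hypothesis of Theorem 4.2, every revelation in $K$ satisfies $\mathcal E\le\mathbb ER(u)$.*

*(b) Conversely, suppose every revelation in $K$ satisfies this inequality. Fix $\epsilon>0$, a symmetric matrix $S_0$, and $0<\eta\le2\epsilon\sqrt\lambda$. Then there is a $\Psi$ for which Algorithm 2, with $\alpha=1+\epsilon$, satisfies*

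$$\mathrm{Regret}(u)\le\frac{R(u)+\epsilon\|G(u)-S_0\|_F^2}{\eta}+\frac{(1+\epsilon)\eta}{2}\sum_{t=1}^T\|\Delta_t\|_u^2$$

*whenever all $\|\Delta_t\|_2\le2$.*

*Proof.* (a) Use $\Psi$ from (7). Suppose $x\pm\xi\in\mathcal X$, where $x=(v,S)$ and $\xi=(\xi_v,\xi_S)$. For any sequence $\mathbf z$ and small $y$, append $-y/\eta$ and evaluate at $x+\xi$. Separately, append $y/\eta$ and evaluate at $x-\xi$. The next prediction cancels when we add the results:

$$\Psi(x+\xi)+\Psi(x-\xi)\ge2A_{\mathbf z}(x)+2\langle\xi_v,y\rangle-y^\top Sy.$$

For small $\xi$ we may choose $y=S^{-1}\xi_v$. Taking the supremum over $\mathbf z$ gives

$$\Psi(x+\xi)+\Psi(x-\xi)-2\Psi(x)\ge\xi_v^\top S^{-1}\xi_v. \tag{9}$$

Now fix $x,x'\in\mathcal X$ and write $x(s)=(v(s),S(s))=(1-s)x+sx'$. Define $g$ by $g(0)=g'(0)=0$ and $g''(s)=(v'-v)^\top S(s)^{-1}(v'-v)$, so that $g(1)=e(x,x')$.

A finite lower semicontinuous convex function on a segment is continuous. By (9), the continuous function $\Psi(x(s))-g(s)$ has nonnegative lower symmetric second derivative on $(0,1)$, so it is convex. Therefore

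$$\Psi(x(s))-g(s)\le(1-s)\Psi(x)+s\big(\Psi(x')-e(x,x')\big).$$

Set $x=x_{t-1}$ and $x'=x_t$, and take expectations. Jensen's inequality gives $\mathbb E\Psi(x(s))\ge\mathbb E\Psi(x_{t-1})$, and $g(s)=O(s^2)$. Dividing by $s$ and letting $s\to0$ yields

$$\mathbb E\,e(x_{t-1},x_t)\le\mathbb E\Psi(x_t)-\mathbb E\Psi(x_{t-1}).$$

Sum over $t$, and use $\Psi(x_0)\ge0$ and $\Psi(x_N)\le R(u)$.

(b) Let $\Psi_0(x)$ be the infimum of $\mathbb ER(u)-\mathcal E$ over revelations with $x_0=x$. It is finite and nonnegative, and $\Psi_0(u,G(u))\le R(u)$. A revelation from $x(s)$ may first move to $x'$ with probability $s$ and to $x$ otherwise, and then continue nearly optimally. Hence

$$\Psi_0(x(s))\le(1-s)\Psi_0(x)+s\Psi_0(x')-s\,e(x(s),x'). \tag{10}$$

Since $e$ is continuous, (10) also holds for the lower semicontinuous envelope $\Psi_1$ of $\Psi_0$. In particular, $\Psi_1$ is convex. Set $\Psi(v,S)=\Psi_1(v,S)+\epsilon\|S-S_0\|_F^2$.

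Suppose $F-\Psi$ is affine and $x$ minimizes $F$. Combine $F(x)\le F(x(s))$ with (10), divide by $s$, and let $s\to0$. This gives

$$F(x')-F(x)\ge e(x,x')+\epsilon\|S'-S\|_F^2. \tag{11}$$

Next integrate the inequality $\langle v-v',y\rangle\le\frac12(v'-v)^\top S(s)^{-1}(v'-v)+\frac12y^\top S(s)y$ against the density $2(1-s)$:

$$\begin{aligned}\langle v-v',y\rangle&\le e(x,x')+\tfrac12y^\top S'y+\tfrac13y^\top(S-S')y\\&\le e(x,x')+\epsilon\|S'-S\|_F^2+\tfrac12y^\top S'y+\frac{\|y\|_2^4}{36\epsilon}.\end{aligned}$$

If $\|y\|_2\le2\eta\le4\epsilon\sqrt\lambda$, the last term is at most $\frac\epsilon2y^\top S'y$. Together with (11), this proves (6) with $\alpha=1+\epsilon$. Lemma 4.1 completes the proof. □

**Corollary 4.4.** *For every $\psi$ and $G$ as in Section 2,*

$$\kappa_{\rm start}=\sup\frac{\mathcal E}{\mathbb E\psi(u)-\psi(\mathbb Eu)},$$

*where the supremum is over revelations of nonconstant comparators in $\Omega$.*

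*Proof.* If $\kappa$ is achievable, apply part (a) with $R=\kappa D(\cdot,\mathbb Eu)$ and $K$ the convex hull of the support of $u$. This bounds the ratio by $\kappa$.

Conversely, suppose the supremum is $\kappa<\infty$. Since $\mathbb ED(u,v_1)\ge\mathbb E\psi(u)-\psi(\mathbb Eu)$, part (b) applies with $R=\kappa D(\cdot,v_1)$ and $S_0=G(v_1)$. On a compact convex $K$, local Lipschitz continuity gives $\|G(u)-G(v_1)\|_F^2\le C\,D(u,v_1)$ for some $C$. The resulting constant is $(\kappa+C\epsilon)(1+\epsilon)$, and $\epsilon$ is arbitrary. □

For $G=H$, revealing one of two nearby points shows that $\kappa_{\rm start}\ge1$. We next compute some consequences of the criterion.

**Proposition 4.5.** *Let $G=H$.*

*(a) For $\psi(w)=w\log w+(1-w)\log(1-w)$ on $(0,1)$, we have $\kappa_{\rm start}=\infty$.*

*(b) For $\psi=\sum_i\phi(w_i)$ on a power of an open interval, $\kappa_{\rm start}=1$ if and only if $1/\phi''$ is convex.*

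In part (a), $\psi^*(\theta)=\log(1+e^\theta)$ has bounded derivatives of every positive order. Thus no condition of that kind is sufficient for (2).

*Proof.* (a) Reveal a uniform $u\in\{\delta,1-\delta\}$ in one step. The energy is $(\frac12-\delta)^2/(2\delta(1-\delta))$, which is unbounded as $\delta\to0$. The Jensen gap is at most $\log2$.

(b) If $h=1/\phi''$ is convex, then $1\le\kappa_{\rm start}\le\kappa_{\rm int}=1$. Otherwise, by continuity, $h$ lies strictly above its chord on some interval $(a,b)$. Let one coordinate of $u$ be uniform on $\{a,b\}$, keep the others fixed, and reveal $u$ in one step. The energy and the Jensen gap are the same integral, with the chord in the first denominator and $h$ in the second. Their ratio exceeds one. □

**Beyond convexity.** The next lemma expresses, in terms of energy, the idea of running exponential weights over a family of densities (see van der Hoeven et al., 2018). Write $\mathrm{KL}(f\|g)=\int(f\log(f/g)-f+g)\,d\nu$.

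**Lemma 4.6.** *Let $\xi$ be an $\mathbb R^d$-valued function on a space with measure $\nu$. Suppose each comparator $u$ has a positive function $f_u$ with*

$$u=\int\xi f_u\,d\nu,\qquad\int\xi\xi^\top f_u\,d\nu\preceq a\,G(u).$$

*Then every revelation satisfies $\mathcal E\le a\,\mathbb E\,\mathrm{KL}(f_u\|g)$ for every positive $g$.*

*Proof.* Put $f_t=\mathbb E[f_u\mid\mathcal F_t]$. Consider one step from $(v,S)$ to $(v',S')$, and let $f(s)=(1-s)f_{t-1}+sf_t$. By Cauchy–Schwarz, for all $y$,

$$\langle y,v'-v\rangle^2\le a\,y^\top S(s)y\int\frac{(f_t-f_{t-1})^2}{f(s)}\,d\nu.$$

Optimize over $y$ and integrate against $1-s$ to obtain $e(x_{t-1},x_t)\le a\,\mathrm{KL}(f_t\|f_{t-1})$. The martingale property gives

$$\mathbb E\,\mathrm{KL}(f_t\|g)=\mathbb E\,\mathrm{KL}(f_{t-1}\|g)+\mathbb E\,\mathrm{KL}(f_t\|f_{t-1}).$$

Summing over $t$ proves the lemma. □

**Corollary 4.7.** *If $G=H$ and $\psi^*(\theta)=\int e^{\langle\theta,\xi\rangle}d\nu$ on $\nabla\psi(\Omega)$ for a positive measure $\nu$, then $\kappa_{\rm start}=1$. For $\psi^*(\theta)=e^{\theta_1}+e^{\theta_2}+e^{\theta_1+\theta_2}$ and $\Omega=(0,\infty)^2$, we also have $\kappa_{\rm int}=\infty$.*

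*Proof.* Apply Lemma 4.6 with $f_u=e^{\langle\nabla\psi(u),\xi\rangle}$, $a=1$, and $g=f_{\mathbb Eu}$. Since $\mathrm{KL}(f_u\|f_w)=D(u,w)$, Corollary 4.4 gives the first claim.

In the example, take $z=(1,-1)$ and $u=(s,s)$, where $s=b+b^2$ and $b>0$. Then $\|z\|_u^2=2b\le2\sqrt s$. A distribution on $\{\delta,1/\delta\}$ with mean $2$ has $\mathbb E\sqrt s\to0$ as $\delta\to0$, whereas $\|z\|_{(2,2)}^2=2$. Hence $\kappa_{\rm cvx}=\infty$. □

This example shows why we lift. An update whose only state is its current prediction, and which satisfies (2) from every start, automatically satisfies (3) on every interval. It must therefore pay the interval price.

## 5. The Log-Determinant Regularizer

Let $\Omega$ be the cone of positive definite $n\times n$ matrices, with the trace inner product, and let $\psi(W)=-\log\det W$. The local norm is

$$\|Z\|_U^2=\operatorname{tr}(UZUZ).$$

For semidefinite errors, Corollary 3.4(c) already moves this norm to the comparator. For general symmetric errors and $n\ge2$, the interval price is infinite. To see this, take $Z=\operatorname{diag}(1,-1,0,\dots,0)$ and $U_\pm=I\pm(1-\delta)(e_1e_2^\top+e_2e_1^\top)$. The mean of $U_\pm$ is $I$ and $\|Z\|_I^2=2$, but $\|Z\|_{U_\pm}^2\to0$ as $\delta\to0$.

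Write $\kappa_n$ for the fixed-start price. We relate it to a problem of Hurwitz (1898). Let $\sigma(k)$ be the least number of complex bilinear forms $f_l$ in an identity

$$(x_1^2+\dots+x_k^2)(y_1^2+\dots+y_k^2)=\sum_{l=1}^{\sigma(k)}f_l(x,y)^2. \tag{12}$$

The elementary bounds are $k\le\sigma(k)\le k^2$.

**Theorem 5.1.** *For every $n$, $\kappa_n\le(n+2)/2$. For every $k$ with $k+2\sigma(k)\le n$,*

$$\kappa_n\ge\frac{k^2}{14n}.$$

*Proof.* For the upper bound, use Lemma 4.6 with $\xi(x)=xx^\top$ and $f_U$ the density of $N(0,U)$. We have

$$\mathbb E_{x\sim N(0,U)}(x^\top Zx)^2=\operatorname{tr}(UZ)^2+2\operatorname{tr}(UZUZ)\le(n+2)\|Z\|_U^2.$$

Also $\mathrm{KL}(f_U\|f_W)=D(U,W)/2$. Taking $W=\mathbb EU$ and applying Corollary 4.4 gives the bound.

For the lower bound, take real parts in (12) for real $x$ and $y$. This gives a real linear map $P:\mathbb R^k\to\mathbb R^{(n-k)\times k}$, padded with zero rows if needed, and a diagonal sign matrix $J$ such that $P(x)^\top JP(x)=\|x\|_2^2I_k$. By polarization,

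$$P(x)^\top JP(c)+P(c)^\top JP(x)=2\langle x,c\rangle I_k.$$

Define

$$B(c)=\begin{pmatrix}I_k\\P(c)\end{pmatrix},\qquad Z_{i,\beta}=\begin{pmatrix}-\beta I_k&\frac12P(e_i)^\top J\\\frac12JP(e_i)&0\end{pmatrix}.$$

Then

$$B(c)^\top Z_{i,\beta}B(c)=(c_i-\beta)I_k. \tag{13}$$

Let $U=B(c)B(c)^\top+\delta I$, where $\|c\|_\infty\le1$ and $0<\delta\le1$. For $|\beta|\le1$, equation (13) implies

$$\langle Z_{i,\beta},U\rangle=k(c_i-\beta)+\delta\operatorname{tr}Z_{i,\beta},\qquad\|Z_{i,\beta}\|_U^2\le k(c_i-\beta)^2+C\delta,\qquad\delta I\preceq U\preceq CI. \tag{14}$$

Here $C\ge1$ depends on $P$, but not on $c$, $\beta$ or $\delta$.

Set $\delta=4^{-N}/C$ and $c_i=\sum_{t=1}^N2^{-t}\varepsilon_{t,i}$, with independent uniform signs $\varepsilon_{t,i}$. Reveal these $kN$ signs one at a time, in order of increasing $t$.

Consider the step that reveals $\varepsilon_{t,i}$. The number $\beta=\sum_{s<t}2^{-s}\varepsilon_{s,i}$ is already known, and $|c_i-\beta|\le2^{1-t}$. Put $Z=Z_{i,\beta}$. By (14), the conditional mean of $\langle Z,U\rangle$ changes by $\pm k2^{-t}$. Both before and after the step, the conditional mean of $\|Z\|_U^2$ is at most $5k4^{-t}$. Cauchy–Schwarz in the definition of $e$ shows that this step has energy at least

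$$\frac12\cdot\frac{k^24^{-t}}{5k4^{-t}}=\frac k{10}.$$

The total energy is therefore at least $k^2N/10$. The Jensen gap is at most $n\log(C/\delta)=nN\log4+2n\log C$. Let $N\to\infty$ in Corollary 4.4 and use $10\log4<14$. □

We combine this theorem with two published results. Hrubeš (2024) proved that $\sigma(k)=O(k^{1.62})$. Hrubeš et al. (2011) proved that if $\sigma(k)=\Omega(k^{1+\epsilon})$ for some $\epsilon>0$, then noncommutative arithmetic circuits over $\mathbb C$ for the $N\times N$ permanent have size $2^{\Omega(N)}$.

**Corollary 5.2.** *We have $\kappa_n=\Omega(n^{0.23})$. If $\kappa_n=O(n^{1-\delta})$ for some $\delta\in(0,1)$, then $\sigma(k)=\Omega(k^{2/(2-\delta)})$, and the permanent requires noncommutative circuits of exponential size.*

*Proof.* For the first claim, take $k$ to be the integer part of a small constant multiple of $n^{1/1.62}$, and note that $2/1.62-1>0.23$. For the second, take $n=k+2\sigma(k)\le3\sigma(k)$. Then $k^2\le14n\kappa_n=O(\sigma(k)^{2-\delta})$. □

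**Logarithmic factors do not help.** The price concerns unbounded horizons, so one might hope to recover the bound by allowing factors of $\log T$. To exclude this, we need an identity with controlled coefficients. The following one is longer than that of Hrubeš and has a short proof, given in Appendix B.

**Lemma 5.3.** *For $k=2^N$, there is an identity of the form (12) with at most $4\cdot12^{N/2}\le4k^{1.8}$ squares and coefficients of modulus at most $k^2$.*

**Proposition 5.4.** *There is an absolute constant $p$ such that the following holds for infinitely many $n$, each with an associated integer $k\le n$. For every algorithm and every positive multiple $T$ of $k$, there are losses with $\|Z_t\|_{\rm op}\le1$ and a comparator $U\succeq0$ with $\operatorname{tr}U\le1$ for which, with zero hints,*

$$V:=\sum_{t=1}^T\operatorname{tr}(UZ_tUZ_t)\ge Tn^{-p},\qquad\mathrm{Regret}(U)\ge\tfrac15n^{5/9}\sqrt V.$$

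*Proof.* Use Lemma 5.3 in the construction (13), so that $k\le n\le9k^{1.8}$. Choose $a\le k^{O(1)}$ bounding every $\|Z_{i,0}\|_{\rm op}$ and every $\|B(c)\|_F^2$ with $c\in\{\pm1\}^k$.

Split the rounds into $k$ equal blocks. In block $i$, play $\pm Z_{i,0}/a$ with independent uniform signs. The learner's expected loss is zero. Choose $c_i\in\{\pm1\}$ opposite in sign to the sum of the signs in block $i$, and set $U=B(c)B(c)^\top/a$.

By (13), $V=Tk/a^4$ for every outcome. Khintchine's inequality gives

$$\mathbb E\,\mathrm{Regret}(U)\ge\frac{k^2}{a^2}\sqrt{\frac T{2k}}=k\sqrt{V/2}\ge\tfrac15n^{5/9}\sqrt V.$$

Some outcome has at least this much regret. □

Taking $T$ to be a sufficiently large polynomial in $n$ rules out every bound of the form $(\sqrt{nV}+\mathrm{poly}(n))\,\mathrm{polylog}(nT)$. This is the bound one would expect from tuning (2) with a dimension-free $\kappa$.

## 6. Discussion

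We have characterized, for small fixed step sizes, when a local norm can be moved from the learner to the comparator. On intervals, the answer is convexity of the squared norm. From a fixed start, it is the martingale inequality of Corollary 4.4. The two entropic examples of Steinhardt and Liang have squared local norms that are linear in the comparator. This is why their corrections do not depend on the learner's position, and the lifted domain gives every local norm the same property.

Several questions remain. The regularizer in Theorem 4.2 is defined by a supremum over loss sequences, and we do not know when it can be computed efficiently. We have not addressed online tuning of $\eta$, where the methods of Chen et al. (2021) are a natural starting point. Finally, we have not determined the growth exponent of $\kappa_n$. Shorter sum-of-squares identities would raise our lower bound, while a polynomially better algorithm would prove a superlinear lower bound on their length.

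## Appendix

### A. Verifying the Penalties

*Proof of Corollary 3.4.* We drop the index $t$ and write $\partial_x$ for the derivative in direction $x$. In parts (a)–(c) we may assume $\Delta\ne0$, so that $\gamma>0$.

(a) Conditions 1 and 2 are immediate. For condition 3,

$$|\partial_x\gamma^2|=\Big|\sum_ih'(w_i)x_i\Delta_i^2\Big|\le2L\sum_i|x_i||\Delta_i|\le2L\gamma(w)|x|_w.$$

(b) The function $\gamma^2$ is linear. Since the logarithmic mean is at most the arithmetic mean,

$$H(W)[Y,Y]=\int_0^1\operatorname{tr}(W^sYW^{1-s}Y)\,ds\le\operatorname{tr}(WY^2).$$

Taking $Y=\Delta$ gives condition 2. Taking $Y=\Delta^2$ gives condition 3, because

$$|\partial_X\gamma^2|=|\operatorname{tr}(X\Delta^2)|\le\sqrt{\operatorname{tr}(W\Delta^4)}\,|X|_W\le L\gamma(W)|X|_W.$$

(c) Put $Q=|\Delta|^{1/2}$. Then $\gamma(W)=\|QWQ\|_F$, so $\gamma^2$ is convex. Writing $\Delta=\Delta_+-\Delta_-$ for its positive and negative parts gives

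$$\gamma(W)^2-\operatorname{tr}(W\Delta W\Delta)=4\operatorname{tr}(W\Delta_+W\Delta_-)\ge0.$$

Finally,

$$|\partial_X\gamma|\le\|QXQ\|_F\le\|QWQ\|_{\rm op}\|W^{-1/2}XW^{-1/2}\|_F\le L|X|_W.$$

(d) For a self-concordant barrier, the ellipsoid $\{x:|x-w|_w<1\}$ lies in $\Omega$ (Nesterov & Nemirovskii, 1994). Hence every affine $f$ that is nonnegative on $\Omega$ satisfies $\sqrt{\nabla f^\top H(w)\nabla f}\le f(w)$.

Apply this to $f_\pm(x)=\gamma(x)\pm(\langle\Delta,x\rangle+b)$. Since $\Delta=(\nabla f_+-\nabla f_-)/2$, the triangle inequality gives condition 2. Applying it to $\gamma$ gives $|\partial_x\gamma|\le\gamma(w)|x|_w\le L|x|_w$. The square of an affine function is convex. □

### B. A Short Sum-of-Squares Identity

The proof takes a tensor power and sorts its terms by which factor occurs more often, in the style of Croot et al. (2017).

*Proof of Lemma 5.3.* Let $\epsilon_{ab}=\det(e_a,e_b)$ for $a,b\in\{1,2\}$, and let $\delta_{ab}$ be the Kronecker delta. The Binet–Cauchy identity in $\mathbb R^2$ reads

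$$\delta_{ii'}\delta_{jj'}=\delta_{ij}\delta_{i'j'}+\epsilon_{ij'}\epsilon_{i'j}.$$

Multiplying $N$ copies gives, for indices in $\{1,2\}^N$,

$$\delta_{ii'}\delta_{jj'}=\sum_{A\subseteq[N]}\ \prod_{l\in A}\delta_{i_lj_l}\delta_{i'_lj'_l}\prod_{l\notin A}\epsilon_{i_lj'_l}\epsilon_{i'_lj_l}. \tag{15}$$

View the sum of the terms with $|A|\ge N/2$ as a matrix with rows $(i,j)$ and columns $(i',j')$. Extend the vector $(\delta_{ab})_{a,b}$ to a basis of $\mathbb R^4$. Every column lies in the span of the product basis vectors that use this vector in at least $N/2$ positions. The rank is therefore at most

$$\sum_{a\ge N/2}\binom Na3^{N-a}\le2^N3^{N/2}=12^{N/2}.$$

View the remaining terms as a matrix with rows $(i,j')$ and columns $(i',j)$. The same argument, using the vector $(\epsilon_{ab})_{a,b}$, gives the same rank bound.

Both matrices are $k^2\times k^2$, with entries of modulus at most $k$. Expanding each in an orthonormal basis of its column space gives rank-one terms whose factors have entries of modulus at most $k^2$.

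Multiply (15) by $x_iy_jx_{i'}y_{j'}$ and sum over all indices. This writes $(\sum_ix_i^2)(\sum_jy_j^2)$ as a sum of at most $2\cdot12^{N/2}$ products $fg$ of real bilinear forms. Each product is a sum of two complex squares,

$$fg=\Big(\frac{f+g}2\Big)^2+\Big(\sqrt{-1}\,\frac{f-g}2\Big)^2,$$

and the coefficients still have modulus at most $k^2$. □
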